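# Dimension-Free Gaussian Equivalence for Logistic Regression on Any Fixed Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active learning methods for logistic regression often score a batch by its Fisher information, as though binary labels were Gaussian measurements. In this paper, we prove that the labels can be converted into Gaussian measurements, and back, on any fixed sample. Suppose that the parameter ranges over an ellipsoid on which no logit moves by more than $\rho$. Then the Le Cam distance between $n$ logistic labels and a Gaussian regression with the same Fisher information is $O(\rho\log n)$. There is no condition on the dimension, the design or the class probabilities, and the bound is optimal up to the logarithm. On parameter balls of any constant radius, the conversion costs only a factor $O(\log n)$ in information. Batch-mode algorithms therefore transfer between the two models, for every bounded loss. We also deduce that nonparametric logistic regression in $p$ variables is asymptotically equivalent to Gaussian regression for every Sobolev smoothness $s>p/2$.

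## 1 INTRODUCTION

An active learner has to judge a batch of examples before seeing their labels. In Gaussian linear regression, the information matrix of the batch determines everything that can be learned from it. Transductive experimental design [24] rests on this fact.

Gu, Zhang and Han [11] carried the approach over to logistic regression. They asked for an error bound that contains no labels and holds on *any* fixed sample, since an active learner does not produce i.i.d. examples. Their algorithm minimizes a trace of the inverse regularized Fisher information, which is the Gaussian criterion applied to reweighted examples. The bound they state, however, divides the information by $n$, so it does not decrease as the sample is replicated. Later fixed-design bounds recover the Gaussian rate for a single prediction when every leverage is of order at most $1/d$ [13].

Behind these bounds lies a more basic question: is an arbitrary logistic sample worth the same as a Gaussian sample with the same information, for every purpose? The natural measure is the Le Cam distance [14], which compares two models under all bounded losses at once. The known results of this type for binary regression use regular designs on an interval [10].

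We answer the question for all designs, in all dimensions.

- On an ellipsoid over which the logits move by at most $\rho$, the distance is at most $C\rho\log n$, with $C$ universal (Theorem 1). The logits themselves may be arbitrarily large, and the ellipsoid may contain many distinguishable parameters.
- On a ball of constant radius, logistic regression lies between the Gaussian linear models with $K$ times less and $K$ times more information, up to an error $O(\sqrt{\log n/K})$ (Theorem 2).
- On a general parameter set, the distance is bounded by a label-free quantity built from the information gain and the largest leverage (Theorem 3).

The proof reveals each label gradually through a diffusion, and rotates the driving Brownian motion to obtain the Gaussian observation. The error is governed by a difference of matrix square roots applied to a single vector, which we bound without reference to the dimension.

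Section 2 proves these results, and Section 3 applies them to batch-mode active learning. Earlier work is discussed in Section 4. Section 5 gives a lower bound and the nonparametric application, and Section 6 lists what remains open.

## 2 FINITE SAMPLE EQUIVALENCE FOR LOGISTIC REGRESSION

### 2.1 NOTATION

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^\top Mv$, and $M+\tau$ for $M+\tau I$. The sample size is $n\ge3$, and $L=\log n$. In estimates, a factor $e^{\pm t}$ stands for some number in $[e^{-t},e^t]$. We write $a\lesssim b$ for $a\le Cb$, and likewise for matrices in the semidefinite order.

For two models $\mathcal P=(P_w)_{w\in W}$ and $\mathcal Q=(Q_w)_{w\in W}$, the *deficiency* is
$$\delta(\mathcal P,\mathcal Q)=\inf_{\mathsf K}\sup_{w\in W}\mathrm{TV}(\mathsf KP_w,Q_w),$$
where $\mathsf K$ ranges over Markov kernels that do not depend on $w$. Any procedure for $\mathcal Q$ can be run on the output of $\mathsf K$. For every loss in $[0,1]$, its risk changes by at most the total variation error. The Le Cam distance $d_{\rm LC}(\mathcal P,\mathcal Q)$ is the larger of the two deficiencies.

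### 2.2 THE MODELS

Fix examples $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. Features in a Hilbert space are also covered, since only their span matters. Let $\sigma(t)=1/(1+e^{-t})$ and $g(t)=2\arcsin\sqrt{\sigma(t)}$, so that $g'=\sqrt{\sigma'}$. We compare three models, each with independent coordinates:

- $\mathcal B$: we observe $y_i\sim\mathrm{Bernoulli}(\sigma(x_i^\top w))$.
- $\mathcal G$: we observe $z_i\sim N(g(x_i^\top w),1)$.
- $\mathcal N(M)$: we observe a vector with law $N(M^{1/2}w,I)$.

Both $\mathcal B$ and $\mathcal G$ have Fisher information $H(w)=\sum_i\sigma'(x_i^\top w)x_ix_i^\top$. If $M=\sum_im_ix_ix_i^\top$ with $m_i\ge0$, then by sufficiency $\mathcal N(M)$ is equivalent to observing $z_i\sim N(\sqrt{m_i}\,x_i^\top w,1)$. We use both forms. We also use repeatedly that
$$\log\sigma,\quad\log(1-\sigma),\quad\log\sigma'\quad\text{are 1-Lipschitz.}\tag{1}$$

An ellipsoid $W=\{w_0+Az:\|z\|\le1\}$ has *logit radius at most $\rho$* if $|x_i^\top(w-w_0)|\le\rho$ for all $i$ and all $w\in W$. Replacing $x_i$ by $A^\top x_i/\rho$ and setting $u=\rho z$ brings the logits to the normal form
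$$\theta_i(u)=\theta_i^0+x_i^\top u,\qquad\|x_i\|\le1,\quad\|u\|\le\rho,$$
with known offsets $\theta_i^0$. We use this form in all proofs up to and including that of Theorem 2. There we assume $\rho\le R$, and hidden constants depend only on $R$. We put
$$D_i=\sigma'(\theta_i^0),\qquad H_S=\sum_{i\in S}D_ix_ix_i^\top,\qquad H=H_{[n]}.$$
For a vector $\Delta$, we abbreviate $\Delta_i=x_i^\top\Delta$.

### 2.3 PILOT ESTIMATES

Linearizing the model at an estimate with error $\Delta$ costs about $\sum_iD_i\Delta_i^4$. We first show that this sum can be made $O(L\rho^2)$ on every design.

**Lemma 1.** *Let $A=\sum_{i\le n}\omega_ix_ix_i^\top$, with independent $\omega_i\in[0,1]$ and $\|x_i\|\le1$, and let $\bar A=\mathbb EA$. For a universal $C_0$, with probability at least $1-n^{-5}$,*
$$\bar A/2-C_0L\preceq A\preceq2\bar A+C_0L.$$

*Proof.* We use the matrix Bernstein inequality [23]. For independent centered symmetric $k\times k$ matrices with $\|Z_i\|\le a$ and $\|\sum\mathbb EZ_i^2\|\le a$, it gives $\Pr(\|\sum Z_i\|\ge1/2)\le2ke^{-1/(10a)}$. Apply it on the span of the examples to the summands of $A-\bar A$, multiplied on both sides by $(\bar A+2C_0L)^{-1/2}$. Here $k\le n$ and $a=1/(2C_0L)$. ∎

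Call $S\subset[n]$ *representative* if $H\lesssim H_S+L$. Applying Lemma 1 to a random partition shows that $[n]$ can be split into two, or into three, representative sets.

For $M\succeq0$ and $\mu>0$, let $P_\mu$ be the spectral projector of $M$ on $[\mu,\infty)$. Let $\mathcal F(M)$ consist of $I$ and the matrices $\tau(M+\tau)^{-1}$ with $\tau>0$.

**Lemma 2.** *Let $M=\sum_im_ix_ix_i^\top$ with $m_i\ge0$. If $|x_i^\top P_\mu\Delta|\le\Gamma/\sqrt\mu$ for all $i$ and $\mu>0$, then*
$$\sum_im_i(x_i^\top F\Delta)^4\le128\,\Gamma^2\|\Delta\|^2\qquad\text{for all }F\in\mathcal F(M).$$

*Proof.* For $t>0$ put $\mu=4\Gamma^2/t^2$. If $|\Delta_i|>t$, then $|x_i^\top(I-P_\mu)\Delta|>t/2$. Chebyshev's inequality gives
$$\sum_im_i\Delta_i^4=\int_0^\infty4t^3\sum_{i:|\Delta_i|>t}m_i\,dt\le\int_0^\infty16t\,\Delta^\top M(I-P_{4\Gamma^2/t^2})\Delta\,dt\le32\Gamma^2\|\Delta\|^2,$$
where the last step integrates over each eigenspace separately. This settles $F=I$.

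For the other matrices, write $F=I-\int_0^\infty P_\nu\,\tau(\nu+\tau)^{-2}d\nu$. The weight integrates to one and $P_\mu P_\nu=P_{\max(\mu,\nu)}$. Hence $F\Delta$ satisfies the hypothesis with $2\Gamma$, and $\|F\Delta\|\le\|\Delta\|$. ∎

**Lemma 3.** *Let $S$ be representative, and let $M=\sum_{i\le n}m_ix_ix_i^\top$ with known weights $0\le m_i\le1/4$ satisfying $m_i\lesssim D_i$. Suppose that the coordinates in $S$ are observed in $\mathcal B$, in $\mathcal G$, or in $\mathcal N(cH)$ with $e^{-R}\le c\le e^R$. There is an estimator $\hat u$, taking finitely many values in the ball of radius $\rho$, such that with probability at least $1-\min(\rho,1/n)$,*
$$\sum_im_i\big(x_i^\top F(u-\hat u)\big)^4\lesssim L\rho^2\qquad\text{for all }F\in\mathcal F(M).$$

*Proof.* It suffices to verify the hypothesis of Lemma 2 for $\Delta=u-\hat u$ with $\Gamma\lesssim\sqrt L$. Note that $P_\mu=0$ for $\mu>n/4$. So if $\rho\le n^{-1/2}$, then $\hat u=0$ always works, and we may assume $\rho>n^{-1/2}$. For the same reason, rounding $\hat u$ to a finite $1/n$-net of the ball changes $\Gamma$ by at most $n^{-1/2}$.

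Multiply the Gaussian observations by $\sqrt{D_i}$. In all three models we then observe $O_i=f_i(x_i^\top u)+\zeta_i$, with known $f_i$ and independent centered $\zeta_i$. By (1),
$$f_i'\asymp D_i\ \text{ and }\ |f_i''|\lesssim D_i\ \text{ on }[-R,R],\qquad\mathbb E|\zeta_i|^j\le j!\,C^jD_i\quad(j\ge2).$$
In particular $\phi_i=D_i/f_i'$ is bounded and Lipschitz, uniformly in $i$. All sums below are over $S$.

*The estimator.* There are at most $n^2$ distinct nonzero vectors $P_\mu x_i$. Rescale each to a vector $v$ with $\|v\|_{(H_S+L)^{-1}}=1$, and put $h=(H_S+L)^{-1}v$ and $a_i=x_i^\top h$. Then
$$v=Lh+\sum D_ia_ix_i,\qquad\sum D_ia_i^2\le1,\qquad|a_i|\le\|h\|\le L^{-1/2}.\tag{2}$$
With residuals $e_i(u')=O_i-f_i(x_i^\top u')$, let $\hat u$ minimize over the ball
$$\max_v\Big\{\Big|\sum a_i\phi_i(x_i^\top u')e_i(u')\Big|+\Big\|\sum|a_i|e_i(u')x_i\Big\|\Big\}.$$
The value at $u'=u$ is at most $Z=\max_vZ_v$, where
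$$Z_v=\sup_{\|u'\|\le\rho}\Big|\sum a_i\phi_i(x_i^\top u')\zeta_i\Big|+\Big\|\sum|a_i|\zeta_ix_i\Big\|.$$

*The error.* Put $r_i=f_i(x_i^\top u)-f_i(x_i^\top\hat u)=e_i(\hat u)-\zeta_i$. For every $v$,
$$\Big|\sum a_i\phi_i(x_i^\top\hat u)r_i\Big|\le2Z,\qquad\Big\|\sum|a_i|r_ix_i\Big\|\le2Z.$$
Since $r_i\Delta_i\gtrsim D_i\Delta_i^2$, taking the inner product of the second sum with $\Delta$ gives $\sum|a_i|D_i\Delta_i^2\lesssim Z$. By Taylor's theorem, $\phi_i(x_i^\top\hat u)r_i=D_i\Delta_i+O(D_i\Delta_i^2)$. The first inequality therefore gives $|\sum a_iD_i\Delta_i|\lesssim Z$. By (2), $|v^\top\Delta|\lesssim Z+\sqrt L$.

*The noise.* We use two standard tools. For random signs $\varepsilon_i$, replacing each $t_i$ by a 1-Lipschitz function of $t_i$ that vanishes at zero at most doubles the $L^k$ norm of $\sup_t|\sum\varepsilon_it_i|$ [15, Theorem 4.12]. Also, independent centered vectors with $\sum\mathbb E\|U_i\|^j\le j!\,\nu a^{j-2}/2$ for all $j\ge2$ satisfy $\Pr(\|\sum U_i\|\ge t)\le2e^{-t^2/(2\nu+2at)}$ [20].

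By symmetrization and the first tool, applied conditionally on $\zeta$, the $L^k$ norm of $Z_v$ is at most a constant times the sum of the $L^k$ norms of
$$\sum a_i\phi_i(0)\zeta_i,\qquad\sum\varepsilon_ia_i\zeta_ix_i,\qquad\sum|a_i|\zeta_ix_i.$$
By (2) and the second tool, each of these is $O(\sqrt k+k/\sqrt L)$. Markov's inequality with $k=3L$ and a union bound give $Z\lesssim\sqrt L$ with probability at least $1-1/n$.

Finally, $M+L\lesssim H_S+L$ implies $\|P_\mu x_i\|_{(H_S+L)^{-1}}\lesssim\mu^{-1/2}$. Undoing the rescaling gives $\Gamma\lesssim\sqrt L$. ∎

### 2.4 COUPLING LABELS WITH GAUSSIANS

Fix $S\subset[n]$ and a reference point $\hat u$ in the ball. Put $q_i=\sigma(\theta_i(\hat u))$ and $\Delta=u-\hat u$. Under a probability $\mathbb P$, let $B=(B_i)_{i\in S}$ be a standard Brownian motion. Let $Q_i$ be the strong solution of the Wright–Fisher equation
$$dQ_i=\sqrt{s_i}\,dB_i,\qquad s_i=Q_i(1-Q_i),\qquad Q_i(0)=q_i.$$
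Itô's formula gives $\mathbb Es_i(t)=e^{-t}q_i(1-q_i)$. Hence the bounded martingales $Q_i$ converge to independent labels $y_i\sim\mathrm{Bernoulli}(q_i)$.

With $p_i=\sigma(\theta_i(u))$, define
$$\Lambda_i(t)=Q_i(t)\frac{p_i}{q_i}+(1-Q_i(t))\frac{1-p_i}{1-q_i},\qquad d\mathbb P_u=\prod_{i\in S}\Lambda_i(\infty)\,d\mathbb P.$$
Under $\mathbb P_u$ the labels follow the logistic model at $u$, and the processes $Q_i$ remain independent. By (1), $\Lambda_i(t)=e^{\pm|\Delta_i|}$. Girsanov's theorem shows that under $\mathbb P_u$ the process $B$ has drift $b(t)$, where
$$b_i=\frac{\sqrt{s_i}\,(p_i-q_i)}{q_i(1-q_i)\Lambda_i}=\sqrt{s_i}\,\Delta_ie^{\pm2|\Delta_i|}.$$
Moreover,
$$\bar s_i(t):=\mathbb E_us_i(t)=e^{-t}q_i(1-q_i)e^{\pm|\Delta_i|}.\tag{3}$$
Let $Y_t$ have rows $\sqrt{s_i(t)}\,x_i^\top$, and put $A_t=Y_t^\top Y_t$ and $\bar A_t=\mathbb E_uA_t$. The last two displays give
$$\mathbb E_u\int_0^\infty\|b(t)-Y_t\Delta\|^2dt\lesssim\sum_{i\in S}D_i\Delta_i^4.\tag{4}$$

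**Lemma 4.** *Let $M\succeq0$, and let $\psi(t)$ be $e^{-t/2}$ or $\mathbf 1_{[0,1]}(t)$. Let $J_t$ be an $|S|\times d$ matrix with $\|J_t\|\le1$, given by a Borel function of $(t,Q(t))$ that does not depend on $u$. There are kernels from the labels on $S$ to $\mathcal N(M)$, and back, whose squared total variation errors at every $u$ are at most, respectively,*
$$\mathbb E_u\int_0^\infty\|J_t^\top b(t)-\psi(t)M^{1/2}\Delta\|^2dt\quad\text{and}\quad\mathbb E_u\int_0^\infty\|b(t)-\psi(t)J_tM^{1/2}\Delta\|^2dt.$$

*Proof.* After a known shift, $\mathcal N(M)$ has mean $M^{1/2}\Delta$. Take an independent $d$-dimensional Brownian motion $B'$, and define
$$d\tilde B=J_t^\top dB+(I-J_t^\top J_t)^{1/2}dB',\qquad G=\int_0^\infty\psi\,d\tilde B.$$
Under $\mathbb P$, the process $\tilde B$ is a Brownian motion, so $G\sim N(0,I)$. The two kernels are the conditional laws, under $\mathbb P$, of $G$ given $y$ and of $y$ given $G$.

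Since $d\mathbb P_u/d\mathbb P$ is a function of $y$, the first kernel outputs the law of $G$ under $\mathbb P_u$. Under $\mathbb P_u$, the process $\tilde B$ has drift $J_t^\top b(t)$. A Brownian motion with adapted drift $\beta$ has relative entropy at most $\frac12\mathbb E\int\|\beta\|^2dt$ with respect to Wiener measure [16, Proposition 1]. Apply this after subtracting the deterministic drift $\psi M^{1/2}\Delta$. Data processing and Pinsker's inequality give the first bound.

For the second, let $d\mathbb P'=\exp(G^\top M^{1/2}\Delta-\frac12\|\Delta\|_M^2)\,d\mathbb P$. Under $\mathbb P'$ we have $G\sim N(M^{1/2}\Delta,I)$. The density is a function of $G$, so the second kernel outputs the law of $y$ under $\mathbb P'$. Integrating out $B'$, the density of $\mathbb P'$ on the $\sigma$-field of $B$ is
$$\exp\Big(\int b'^\top dB-\tfrac12\int\|b'\|^2dt\Big),\qquad b'(t)=\psi(t)J_tM^{1/2}\Delta.$$
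The density of $\mathbb P_u$ has the same form with $b$ in place of $b'$. On this $\sigma$-field, therefore, $\mathrm{KL}(\mathbb P_u\|\mathbb P')=\frac12\mathbb E_u\int\|b-b'\|^2dt$. Since $y$ is a function of $B$, Pinsker's inequality finishes the proof. ∎

The next lemma is the central estimate. It uses two reference points because $M$ must be fixed before Lemma 3 can control $\mathcal F(M)$.

**Lemma 5.** *Fix $S$ and points $u_1,u_2$ in the ball. Let $m_i=\sigma'(\theta_i(u_1))$ and $M=\sum_{i\in S}m_ix_ix_i^\top$. There are kernels in both directions between the labels on $S$ and $\mathcal N(M)$ with error $O(L\rho+\sqrt L\,\eta)$ at every $u$ that satisfies*
$$\sum_{i\in S}m_i\big(x_i^\top(u-u_1)\big)^4\le\eta^2,\qquad\sup_{F\in\mathcal F(M)}\sum_{i\in S}m_i\big(x_i^\top F(u-u_2)\big)^4\le\eta^2.\tag{5}$$
*The same holds with the coordinates of $\mathcal G$ in $S$ in place of the labels.*

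*Proof.* Take $\hat u=u_2$, and put $\epsilon_i=|x_i^\top(u-u_1)|+|\Delta_i|$. Then $\epsilon_i\le4R$ and $\sum m_i\epsilon_i^4\lesssim\eta^2$. By (1),
$$g(\theta_i(u))-g(\theta_i(u_2))=\sqrt{m_i}\,\Delta_i(1+O(\epsilon_i)).$$
After a known shift, the mean vectors of the two Gaussian models thus differ by $O(\eta)$ in norm. This proves the last assertion.

For the labels, use Lemma 4 with $\psi=e^{-t/2}$ and $J_t=Y_t(A_t^{1/2})^+$, where $+$ denotes the pseudoinverse. Then $J_t^\top Y_t=A_t^{1/2}$ and $J_tA_t^{1/2}=Y_t$. Write $M_t=e^{-t}M$. In view of (4), both directions follow from
$$\int_0^\infty\mathbb E_u\|(A_t^{1/2}-M_t^{1/2})\Delta\|^2dt\lesssim L^2\rho^2+L\eta^2.\tag{6}$$

*Two matrix facts.* Let $0\preceq A,A'\preceq nI$. Then
$$(A^{1/2}-A'^{1/2})\Delta=\frac2\pi\int_1^n\tau^2(A+\tau^2)^{-1}(A-A')(A'+\tau^2)^{-1}\Delta\,d\tau+r,\qquad\|r\|\le2\|\Delta\|.\tag{7}$$
Indeed, the formula $\sqrt a=\frac2\pi\int_0^\infty a(a+\tau^2)^{-1}d\tau$ gives an exact identity with the integral over $(0,\infty)$. The matrix in the integrand equals $\tau^2(A'+\tau^2)^{-1}-\tau^2(A+\tau^2)^{-1}$ and has norm at most $\min(1,n/\tau^2)$, which bounds $r$. Next, by Cauchy–Schwarz, every vector $v$ satisfies
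$$\int_1^n\|(A+\tau^2)^{-1}v\|_A\,d\tau\le\Big(L\int_0^\infty\tau\,v^\top A(A+\tau^2)^{-2}v\,d\tau\Big)^{1/2}\le\sqrt L\,\|v\|.\tag{8}$$

*Fluctuation.* The $s_i$ are independent and lie in $[0,1]$. So for deterministic $v$,
$$\mathbb E_u\|(A_t-\bar A_t)v\|^2=\sum\mathrm{Var}_u(s_i)\|x_i\|^2(x_i^\top v)^2\le\|v\|_{\bar A_t}^2.$$
Apply (7) to $(A_t,\bar A_t)$ and bound the factor $\tau^2(A_t+\tau^2)^{-1}$ by one in norm. Minkowski's inequality and (8) give
$$\mathbb E_u\|(A_t^{1/2}-\bar A_t^{1/2})\Delta\|^2\lesssim L\rho^2.\tag{9}$$

*Bias.* By (1) and (3), $\bar s_i=e^{-t}m_ie^{\pm2\epsilon_i}$. Hence $|\bar s_i-e^{-t}m_i|\lesssim\epsilon_i\sqrt{\bar s_ie^{-t}m_i}$. Apply (7) to $(\bar A_t,M_t)$ and take the inner product with a unit vector $v$. With $F=\tau^2(M_t+\tau^2)^{-1}\in\mathcal F(M)$, the integrand becomes
$$\sum(\bar s_i-e^{-t}m_i)\,\big(x_i^\top(\bar A_t+\tau^2)^{-1}v\big)\,(x_i^\top F\Delta).$$
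By Hölder's inequality, its absolute value is at most a constant times
$$e^{-t/2}\,\|(\bar A_t+\tau^2)^{-1}v\|_{\bar A_t}\Big(\sum m_i\epsilon_i^4\Big)^{1/4}\Big(\sum m_i(x_i^\top F\Delta)^4\Big)^{1/4}.$$
Using (5) and (8), and maximizing over $v$, we obtain
$$\|(\bar A_t^{1/2}-M_t^{1/2})\Delta\|^2\lesssim\rho^2+e^{-t}L\eta^2.\tag{10}$$

Integrate (9) and (10) over $t\le L$. For $t>L$, the integrand of (6) is at most $2\|\Delta\|_{\bar A_t}^2+2\|\Delta\|_{M_t}^2\lesssim ne^{-t}\rho^2$, which contributes $O(\rho^2)$. This proves (6). ∎

### 2.5 EQUIVALENCE BOUNDS

**Theorem 1.** *For any fixed sample, let $W$ be an ellipsoid with center $w_0$ and logit radius at most $\rho$, and let $H=H(w_0)$. For a universal constant $C$,*
$$d_{\rm LC}(\mathcal B,\mathcal G)\le C\rho\log n.$$
*The same bound holds for $\delta(\mathcal B,\mathcal N(e^{-\rho}H))$ and for $\delta(\mathcal N(e^{\rho}H),\mathcal B)$.*

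*Proof.* We may assume $\rho\le1$ and take $R=1$. Split $[n]$ into three representative sets. We convert them from the source model to the target model one at a time.

To convert a set $S$, use the other two sets in whichever model they currently are. Apply Lemma 3 to the first, with weights $D_i\mathbf 1_{i\in S}$, to obtain $u_1$. Conditionally on $u_1$, apply it to the second, with weights $m_i=\sigma'(\theta_i(u_1))\mathbf 1_{i\in S}$, to obtain $u_2$. With probability at least $1-2\rho$, condition (5) holds with $\eta^2\lesssim L\rho^2$.

The observations on $S$ are independent of those on the other sets. Conditionally on the latter, Lemma 5 passes between $\mathcal N(M)$ and either $\mathcal B$ or $\mathcal G$ on $S$, with error $O(L\rho)$ whenever (5) holds. Also $e^{-\rho}D_i\le m_i\le e^\rho D_i$ on $S$. So rescaling and adding noise passes exactly from $\mathcal N(e^\rho H_S)$ to $\mathcal N(M)$, and from $\mathcal N(M)$ to $\mathcal N(e^{-\rho}H_S)$.

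In every case the joint law of the converted set and the two retained sets has error $O(L\rho)$. The errors of the three steps add. ∎

**Remark 1:** The theorem is not a statement about nearly indistinguishable parameters. The divergence between two points of $W$ can be of order $n\rho^2$. Nor does it require a coordinatewise normal approximation: each example may be labeled once, and $D_i$ may be arbitrarily small.

Section 5.1 shows that the distance need not be small when $\rho$ is constant. In that case a logarithmic change in information suffices.

**Theorem 2.** *In the setting of Theorem 1, let $\rho\le R$ and $1\le K\le n$. For a constant $C_R$ depending only on $R$,*
$$\delta(\mathcal B,\mathcal N(H/K))\le C_R\sqrt{\frac{\log n}K},\qquad\delta(\mathcal N(KH),\mathcal B)\le C_R\sqrt{\frac{\log n}K}.$$

*Proof.* We may assume that $K$ exceeds a large constant $K_0=K_0(R)$.

*From labels to Gaussians.* Split $[n]$ into representative sets $S$ and $S'$. Lemma 3 on $S'$, with $m_i=D_i$, gives $\hat u$ with $\mathbb E\sum_iD_i\Delta_i^4\lesssim L$. Here we used that the sum is always $O(n)$.

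Apply Lemma 4 on $S$ with $M=H/K$ and $\psi=\mathbf 1_{[0,1]}$. For $t\le1$, on the event $E_t=\{H\preceq K_0(A_t+L)\}$, take
$$J_t^\top=K^{-1/2}H^{1/2}(A_t+L)^{-1}Y_t^\top,$$
and take $J_t=0$ otherwise. Then $\|J_t\|^2\le K_0/K\le1$. On $E_t$,
$$\|J_t^\top Y_t\Delta-M^{1/2}\Delta\|^2=\frac{L^2}K\|(A_t+L)^{-1}\Delta\|_H^2\le\frac{K_0L}K\|\Delta\|^2.$$
By (3) and Lemma 1, $E_t$ fails with probability at most $n^{-5}$, and the squared error is then $O(n/K)$. Together with (4), the first bound of Lemma 4 is $O((L+\sum_iD_i\Delta_i^4)/K)$. Averaging over $\hat u$ proves the claim.

*From Gaussians to labels.* The model $\mathcal N(KH)$ is equivalent to two independent copies of $\mathcal N(M)$, with $M=KH/2$. Let $\bar u$ be the least squares estimate from the first copy, and let $P_\mu$ be the projectors of $H$. Choose $\hat u$ in the ball to minimize $\max_{i,\mu}\sqrt\mu\,|x_i^\top P_\mu(\bar u-\hat u)|$, and round it to a $1/n$-net. At the point $u$, this maximum is over at most $n^2$ centered Gaussians of variance at most $2/K$. Lemma 2 therefore applies with $\mathbb E\Gamma^2\lesssim L/K$, and gives $\mathbb E\sum_iD_i\Delta_i^4\lesssim L/K$.

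Convert the second copy by Lemma 4, with $S=[n]$ and $\psi=e^{-t/2}$. Put $M_t=e^{-t}M$ and $\nu=C_0L$. On $E_t=\{A_t\preceq M_t+\nu\}$ take $J_t=Y_tM_t^{1/2}(M_t+\nu)^{-1}$, and otherwise take $J_t=0$. Then $\|J_t\|\le1$, and on $E_t$,
$$Y_t\Delta-J_tM_t^{1/2}\Delta=\nu Y_t(M_t+\nu)^{-1}\Delta.$$
Since $\bar A_t\lesssim M_t/K$, the expected squared norm of this vector integrates to at most a constant times
$$\frac{\nu^2}K\int_0^\infty\Delta^\top M_t(M_t+\nu)^{-2}\Delta\,dt\le\frac\nu K\|\Delta\|^2.$$
By Lemma 1, $E_t$ fails with probability at most $n^{-5}$. The failures contribute at most a constant times $\int_0^\infty\min(n^{-4},ne^{-t})\,dt\lesssim1/n\le1/K$. Adding (4) and averaging over $\hat u$ completes the proof. ∎

**Remark 2:** Theorem 2 needs only the assumptions made in [11], namely $\|x_i\|\le1$ and $\|w\|\le R$.

When the sample is informative, the data themselves locate the parameter in an ellipsoid of small logit radius. This gives a global bound with no change in information.

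**Theorem 3.** *For any fixed sample, let $W$ be any subset of $\{\|w\|\le R\}$. For $\lambda>0$, define*
$$\gamma=\log\det(I+XX^\top/\lambda),\qquad r^2=\lambda R^2+\gamma+\log n,\qquad\xi=\sup_{w\in W}\max_i\|x_i\|_{(H(w)+\lambda)^{-1}}.$$
*Then $d_{\rm LC}(\mathcal B,\mathcal G)\le C(r\xi\log n+1/n)$ for a universal constant $C$.*

*Proof.* Constants in this proof are universal. We may assume $r\xi\le c_0$ for a small constant $c_0$. Split $[n]$ into two sets by fair coins, and let $S$ be either set. We claim that the observations on $S$, in either model, yield an estimate $w_0$ in a fixed finite subset of $W$ such that
$$\|w-w_0\|_{H(w_0)+\lambda}\lesssim r\tag{11}$$
with probability $1-O(1/n)$. The ellipsoid (11) has logit radius $O(r\xi)$. Given the claim, we convert the other set by Theorem 1 and then exchange the roles of the two sets. This proves the theorem.

*A net.* Put $a=R\sqrt\lambda$. Take a maximal subset $W'\subset W$ whose images under $X^\top$ are more than $3a$ apart. The image of the ball is an ellipsoid with semiaxes $R\sqrt{\nu_j}$, where $\nu_j$ are the eigenvalues of $XX^\top$. After projection on the axes with $\nu_j\ge\lambda$, the images remain more than $a$ apart. Comparing volumes gives
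$$|W'|\le\prod_{\nu_j\ge\lambda}3\sqrt{\nu_j/\lambda}\le e^{2\gamma}.$$
Let $w_0$ maximize over $W'$ the log-likelihood $\ell$ of the observations on $S$.

*Hellinger error.* Put $h^2(w')=\sum_{i\in S}(g(x_i^\top w')-g(x_i^\top w))^2$. In both models,
$$\mathbb Ee^{(\ell(w')-\ell(w))/2}\le e^{-h^2(w')/8}.$$
For labels, this holds because two Bernoulli laws whose $g$-values differ by $t$ have affinity $\cos(t/2)\le e^{-t^2/8}$. Thus, with probability at least $1-1/n$, every $w'\in W'$ satisfies $\ell(w')-\ell(w)\le-h^2(w')/4+4\gamma+2L$.

Some $\bar w\in W'$ has $\|X^\top(w-\bar w)\|\le3r$. In both models, $\ell(w)-\ell(\bar w)$ has mean at most $9r^2/8$ and is sub-Gaussian with variance proxy $9r^2/4$. It is therefore $O(r^2)$ with probability at least $1-1/n$. Hence $h(w_0)\lesssim r$.

*Parameter error.* Apply Lemma 1 to the vectors $(H(w)+\lambda)^{-1/2}x_i/\xi$ with weights $\sigma'(x_i^\top w)\mathbf 1_{i\in S}$. As $L\xi^2\le c_0^2$, the information on $S$ satisfies $H_S(w)+\lambda\succeq(H(w)+\lambda)/8$ with probability at least $1-n^{-5}$.

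Let $v=w_0-w$ and $t=\min\{1,1/(\xi\|v\|_{H(w)+\lambda})\}$, so that $|tx_i^\top v|\le1$ for all $i$. Monotonicity of $g$ and (1) give $h^2(w_0)\ge e^{-1}t^2\|v\|_{H_S(w)}^2$. Since also $\lambda\|v\|^2\le4r^2$, we get $t\|v\|_{H(w)+\lambda}\lesssim r$. If $t<1$, this reads $1\lesssim r\xi$, which is false for small $c_0$. So $t=1$ and $H(w_0)\preceq eH(w)$, and (11) follows. ∎

## 3 ACTIVE LEARNING BASED ON GAUSSIAN EQUIVALENCE

### 3.1 TRANSFER OF ALGORITHMS

A batch-mode algorithm works on a finite pool for $T$ rounds. In each round it uses the earlier responses to select at most $n$ examples, and receives fresh independent responses for them. In the linear model with factor $c$, an example $x$ returns $N(\sqrt{c\,\sigma'(x^\top w_0)}\,x^\top w,1)$.

**Theorem 4.** *Let the ellipsoid $W$ have logit radius at most $\rho$ on the whole pool. Consider any conversion from one model to another in Theorem 1 or 2, and let $\varepsilon$ be its error bound. Every batch-mode algorithm for the target model can be run in the source model, with the same number of rounds and the same batch size. For every $w\in W$, the joint law of its selections and output changes by at most $T\varepsilon$ in total variation.*

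*Proof.* Conditionally on the past, the current batch is a fixed sample, which we may pad to size $n$ with zero vectors. Convert its responses with the kernel constructed for that sample and pass them to the algorithm. As long as the simulated and the true runs agree, they can be coupled to agree for one more round except with probability $\varepsilon$. ∎

This argument needs a bound that is uniform over samples, because the algorithm may select highly degenerate batches.

### 3.2 THE CRITERION

We now recover a trace criterion of the form used in [11], with a leading constant close to one.

**Corollary 1.** *Let $W=\{\|w-w_0\|\le\rho\}$, $H=H(w_0)$ and $\lambda=\rho^{-2}$. Let the examples and the validation points $V=[v_1,\dots,v_m]$ have norm at most one, and let $\Sigma=\mathrm{diag}(\sigma'(v_j^\top w_0))$. There are predictions $\hat p_j$, computed from the labels, with the following property for every $w\in W$. Outside an event of probability $C\rho\log n$, the loss $\sum_j(\hat p_j-\sigma(v_j^\top w))^2$ equals a nonnegative random variable with mean at most*
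$$e^{3\rho}\,\mathrm{tr}\big((\lambda I+H)^{-1}V\Sigma^2V^\top\big).$$

*Proof.* Let $M=e^{-\rho}H$ and $u=w-w_0$. By Theorem 1, the labels yield a vector that can be coupled to equal $G\sim N(M^{1/2}u,I)$ outside such an event. The ridge estimate $\hat u=(M+\lambda)^{-1}M^{1/2}G$ satisfies
$$\mathbb E(\hat u-u)(\hat u-u)^\top=(M+\lambda)^{-1}(M+\lambda^2uu^\top)(M+\lambda)^{-1}\preceq e^\rho(H+\lambda)^{-1}.$$
Clip $v_j^\top\hat u$ to $[-\rho,\rho]$, add $v_j^\top w_0$, and apply $\sigma$. On this range $\sigma'\le e^\rho\Sigma_{jj}$, which gives the bound. ∎

## 4 RELATED WORK

One line of work selects examples by Fisher information. It goes back to the asymptotic analysis of Zhang and Oles [25], and includes [11] and the two-stage method of Chaudhuri et al. [5]. Finite sample analyses usually rely on self-concordance [2], which is the source of (1). Jun et al. [13] obtain Gaussian-width intervals on a fixed design when $\max_i\|x_i\|^2_{H(w)^{-1}}\lesssim1/(d+\log(n/\delta))$, where $\delta$ is the failure probability. Chardon, Pathak and Zhivotovskiy [4] give likelihood-ratio confidence sets with no condition on the conditioning of the design. Ge et al. [7] prove optimality of maximum likelihood under covariate shift above a sample size threshold. These results treat particular estimators and losses, whereas ours compare whole models.

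The second line is asymptotic equivalence. The closest result is due to Grama and Nussbaum [10]. They treat generalized linear models, including binary regression with the transformation $g$, on a regular grid in one variable with Hölder smoothness above $1/2$. Their proof uses a Hungarian coupling along the interval. Carter [3] compares multinomial and Gaussian models, and Ray and Schmidt-Hieber [21] obtain sharp rates for density estimation on an interval. Reiß [22] reaches smoothness $s>p/2$ in $p$ variables for regression whose noise is already Gaussian. We know of no earlier bound on the Le Cam distance for binary regression that is uniform over designs and dimensions. The device of localizing with one part of the sample, converting another, and then exchanging roles is taken from Nussbaum [19].

The third line concerns couplings. Eldan, Mikulincer and Zhai [6] embed each summand in a continuous martingale and compare the square root of the summed covariance with that of its mean. Our construction follows their idea. Grama and Neumann [9] used Skorokhod embedding for asymptotic equivalence in autoregression, and the entropy bound in Lemma 4 goes back to Föllmer (see [16]). The bounds in [6] measure the whole vector and depend on the dimension. Estimate (6) needs only the direction $\Delta$, but must hold under the tilted measure, which is why we need Lemma 3.

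In Lemma 3, the inverse-derivative weights come from debiased logistic regression [12]. Lemma 2 is a Marcinkiewicz-type interpolation argument. The net estimator in Theorem 3 follows the classical entropy approach to Hellinger rates [14].

## 5 EXAMPLES

### 5.1 A LOWER BOUND

**Proposition 1.** *Let $X=I_n$ and $W=\{\|w\|\le\rho\}$ with $\rho\le1$. Then $\delta(\mathcal G,\mathcal B)\ge c\rho$ for a universal $c>0$.*

*Proof.* Draw $w$ uniformly from $\{\pm a\}^n$, where $a=\rho/\sqrt n$. A rule succeeds if it guesses more than half of the signs correctly. In both models the signs are independent given the data, so guessing each by its posterior mode is optimal.

Each guess is then correct, independently, with probability $\sigma(a)\ge\frac12+0.23a$ in $\mathcal B$. Since $g'\le1/2$, the corresponding probability in $\mathcal G$ is at most $\frac12+\frac a{2\sqrt{2\pi}}\le\frac12+0.2a$. The derivative of $\Pr(\mathrm{Bin}(n,t)>n/2)$ in $t$ is $n\Pr(\mathrm{Bin}(n-1,t)=\lfloor n/2\rfloor)$. This is at least $c'\sqrt n$ when $|t-\frac12|\le1/(4\sqrt n)$. The optimal success probabilities thus differ by at least $0.03c'\rho$. ∎

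So Theorem 1 is optimal up to the factor $\log n$, for every $n$ and $\rho\le1$. The proof also shows that the ellipsoid cannot be replaced by a general convex set. On the cube $[-n^{-1/2},n^{-1/2}]^n$ all logits tend to zero, yet the distance stays above $c$.

### 5.2 NONPARAMETRIC LOGISTIC REGRESSION

**Corollary 2.** *Let $s>p/2$, and let $f$ range over a ball of fixed radius in the Sobolev space $H^s([0,1]^p)$. Suppose that every point of the cube is within $O(n^{-1/p})$ of one of $t_1,\dots,t_n\in[0,1]^p$. The Le Cam distance between observing $y_i\sim\mathrm{Bernoulli}(\sigma(f(t_i)))$ and observing $z_i\sim N(g(f(t_i)),1)$ is*
$$O\Big(n^{-\frac{2s-p}{2(2s+p)}}\log^{3/2}n\Big).$$

*Proof.* Constants here do not depend on $n$. Put $\alpha=2s/p>1$. Each $f$ extends to a 2-periodic function of comparable norm. So $f(t)=x(t)^\top w$ with $\|w\|\lesssim1$, where $x(t)=(j^{-\alpha/2}\varphi_j(t))_{j\ge1}$ and $\varphi_j$ is the trigonometric basis ordered by frequency. The logits are bounded, so $H(w)\gtrsim XX^\top$.

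Take $k=\lceil n^{1/(1+\alpha)}\rceil$ and $\lambda=nk^{-\alpha}\le k$. Separating the first $k$ features from the rest gives
$$\gamma\le k\log(1+Cn/\lambda)+Cnk^{1-\alpha}/\lambda\lesssim k\log n.$$
Thus $r^2\lesssim k\log n$ in Theorem 3.

To bound $\xi$, we use the sampling inequality [1, Theorem 4.1]. For $s>p/2$ and small fill distance $h$, it states that
$$\|f\|_{L^2}^2\lesssim h^p\sum_if(t_i)^2+h^{2s}\|f\|_{H^s}^2.$$
The Gagliardo–Nirenberg inequality [18] gives $\|f\|_\infty^2\lesssim k\|f\|_{L^2}^2+k^{1-\alpha}\|f\|_{H^s}^2$. For any $v$, apply both to $f=x(\cdot)^\top v$, whose Sobolev norm is $O(\|v\|)$. This yields
$$\max_i(x_i^\top v)^2\lesssim\frac kn\big(\|X^\top v\|^2+\lambda\|v\|^2\big).$$
Hence $\xi^2\lesssim k/n$, and Theorem 3 bounds the distance by $O(kn^{-1/2}\log^{3/2}n)$. ∎

The range $s>p/2$ is the whole range in which point evaluation is defined on $H^s$. It includes the function spaces of all Matérn kernels [17]. For $p=1$ and $s\le1$, the exponent agrees with the one shown in [21] to be sharp for Hölder densities.

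## 6 CONCLUSIONS AND FUTURE WORK

We have shown that the labels of any fixed logistic sample can be exchanged for Gaussian measurements, with an error that does not depend on the dimension or the design. This justifies judging a batch by its Fisher information under every bounded loss.

Several questions remain. We do not know whether the logarithms in Theorems 1 and 2 are necessary. Our constant $C_R$ is exponential in $R$, and a comparison with a noisier version of $\mathcal G$ might avoid this. The kernels are conditional laws of an explicit diffusion, and we have not shown that they can be sampled in polynomial time. Finally, it would be useful to extend the embedding to multiclass and other generalized linear models [8].
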